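# Newton-type fully distributed optimization with relatively similar Hessians: A tight global barrier in high dimension, and local acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far local curvature and momentum can be combined in fully distributed optimization. The global objective is smooth and strongly convex with condition number $\kappa$, and its Hessian is everywhere at most $\chi$ times the Hessian of each agent. On quadratics, the two ingredients together give a round count proportional to $\sqrt\chi$. We prove that this gain does not extend globally to the whole class. On every connected graph of diameter $D$, in sufficiently high dimension $d$, and for $\chi,\kappa,1/\epsilon$ above absolute constants, relative accuracy $\epsilon$ takes
$$\Theta\big(D\min\{\chi,\sqrt\kappa\}\log(1/\epsilon)\big)$$
rounds in the worst case. The lower bound covers all randomized protocols with unlimited local computation and arbitrary messages of up to $\exp(d^{1/3})$ bits. Local acceleration remains possible. Suppose the consensus weights are symmetric and positive semidefinite with spectral gap $\gamma$, and the Hessians at the minimizer lie between $P$ and $\chi P$ for an unknown matrix $P$. Then a single-loop variant of Network-GIANT converges locally at the rate $1-c\sqrt{\gamma/\chi}$.

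## I. Introduction

In fully distributed optimization, agents minimize the average of their objectives by exchanging messages with their neighbors. The problem arises in learning, estimation and control, where the number of communication rounds often dominates the cost.

First-order methods are well understood. Gradient tracking gives linear convergence for smooth, strongly convex objectives [2]. Momentum reduces the number of rounds to $O(\sqrt{\kappa/\gamma}\log(1/\epsilon))$, where $\kappa$ is the condition number and $\gamma$ is the spectral gap, and this is optimal for black-box methods [3], [4].

Newton-type methods such as DANE [5], GIANT [6] and Network-GIANT [7], [8] use local curvature to replace $\kappa$ by a measure of disagreement between the local Hessians. Suppose the objectives are quadratic and the mean Hessian satisfies $H\preceq\chi H_i$ for every agent $i$. The preconditioned matrix of GIANT, $\frac1n\sum_iH_i^{-1}H$, then has its spectrum in $[1,\chi]$, however large $\kappa$ is. Heavy-ball momentum reduces the iteration count from order $\chi$ to order $\sqrt\chi$. Das, Schenato and Dey [1] brought this combination to networks with HBNET-GIANT and observed acceleration numerically. They left open a proof of local acceleration, and pointed to global acceleration as a further open question.

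Existing accelerated guarantees need additional structure. Those of [9] assume self-concordance, and the rate of [11] approaches the accelerated one asymptotically. Those of [10], [12], [13] assume an *additive* bound on the differences between Hessians. The lower bound of Arjevani and Shamir [14] is of order $\sqrt\chi$ and concerns methods satisfying a span condition. The closest negative result is due to Dragomir, Taylor, d'Aspremont and Bolte [15]. They rule out acceleration under relative smoothness for methods built from gradients, mirror maps and linear operations. Their model excludes agents that use Hessians or know their own objectives completely. We close the gap between $\sqrt\chi$ and $\chi$ without such restrictions, and then show what can be achieved locally.

### Our contributions

- **The global round complexity.** Assume $\nabla^2f\preceq\chi\nabla^2f_i$ everywhere, with $\chi,\kappa,1/\epsilon$ above absolute constants. In high dimension, the complexity on every connected graph is $\Theta(D\min\{\chi,\sqrt\kappa\}\log(1/\epsilon))$ (Theorem III.6). In the worst case, no protocol gains more than a constant factor over the better of Nesterov's method and a DANE-type method without momentum. This holds even when messages are long enough to carry Hessians and higher derivatives.

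- **A barrier for a known reference function.** In high dimension, relatively smooth and relatively strongly convex minimization cannot be accelerated even with a fully known reference function, randomization, and parallel queries to derivatives of all orders (Corollary III.7).

- **Local acceleration in a single loop.** We introduce OPNET-GIANT, which exchanges four vectors once per iteration. For symmetric positive semidefinite weights, and Hessians at the minimizer lying between $P$ and $\chi P$, its local rate is $1-c\sqrt{\gamma/\chi}$ (Theorem IV.2). The rate has no logarithmic loss and does not depend on $\kappa$. This answers the local question of [1] for strongly convex objectives, with a new algorithm in place of HBNET-GIANT.

### Organization

The model and assumptions are in §II. The global results are proved in §III, and OPNET-GIANT is analyzed in §IV. We conclude in §V. The lemmas are proved in the appendices.

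### Notations

Vector norms are Euclidean and matrix norms are spectral. The symbols $c,C,C_0,C_1,\dots$ in bounds denote positive absolute constants, and $c,C$ may change between occurrences. We write $[b]=\{1,\dots,b\}$ and $V_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$.

## II. Problem formulation

### A. Problem description

A connected undirected graph has $n\ge2$ agents and diameter $D$. Agent $i$ holds $f_i\in C^2(\mathbb R^d)$, and the goal is to find the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x).$$
Let $\hat D$ be the largest distance between two disjoint sets that each contain at least $n/4$ agents. On paths, rings, square grids, stars and complete graphs, $\hat D=\Theta(D)$.

A *protocol* runs for a fixed number of synchronous rounds. In each round, every agent sends $B$ bits to each neighbor. Messages and outputs are arbitrary functions of the agent's objective, the messages it has received, and a shared random string. The graph, the parameters of the problem class, and the scale $\|\nabla f(0)\|$ are public.

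We measure errors with
$$\mathcal E(x)=\langle\nabla f(x),x-x^*\rangle=f(x)-f(x^*)+V_f(x^*,x).$$
For quadratics, this is twice the optimality gap. A point $\hat x$ is *$\epsilon$-accurate* if $f(\hat x)-f(x^*)\le\epsilon\,\mathcal E(0)$. A protocol is *$\epsilon$-accurate* on a class if, on every instance, each agent outputs an $\epsilon$-accurate point with probability at least $2/3$. Since $\mathcal E(0)\ge f(0)-f(x^*)$, our lower bounds also hold for accuracy relative to the initial gap.

### B. Standing assumptions

**Assumption II.1 (Relative similarity).** For all $x$ and $i$,
$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \nabla^2f(x)\preceq\chi\nabla^2f_i(x),$$
where $\mu>0$ and $\kappa=L/\mu$.

The next assumption is stronger and includes the regularity conditions of [1].

**Assumption II.2 (Uniform relative similarity).** For every $x$ there is a matrix $P(x)\succ0$ such that, for all $i$,
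$$\mu I\preceq\nabla^2f_i(x)\preceq LI,\qquad P(x)\preceq\nabla^2f_i(x)\preceq\chi P(x).$$

## III. The global barrier and its analysis

### A. Key steps of the construction

Fix two $C^\infty$ functions on $\mathbb R$. The first, $\phi$, is convex, vanishes on $(-\infty,1]$, and equals $r-3/2$ for $r\ge2$. The second, $\zeta$, takes values in $[0,1]$, equals $1$ on $(-\infty,1/4]$, and vanishes on $[1/3,\infty)$. Given integers $k\ge3$, $T\ge1$ and $b\ge2$, set
$$\theta=1-\frac1k,\qquad R=8k,\qquad \iota=\frac1{128R^2}.$$

**A hidden path.** Consider the tree of words of length at most $T$ over the alphabet $[b]$. A *table* $s$ assigns a pointer $s(v)\in[b]$ to every word $v$ of length less than $T$. It defines a path by $v_0=\emptyset$ and $v_{t+1}=v_t\,s(v_t)$. Let $S_0$ and $S_1$ be the parts of the table at even and odd depths.

**An embedding of the tree.** Choose unit vectors $g_v\in\mathbb R^m$, one for each word, with $|\langle g_v,g_{v'}\rangle|\le\iota$ for $v\ne v'$. Normalized random sign vectors violate one such inequality with probability at most $2e^{-m\iota^2/2}$. A union bound therefore allows $m=O(k^4T\log b)$. For a word $v$ and a letter $a$, put
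$$u_\emptyset=g_\emptyset\otimes g_\emptyset,\qquad u_{va}=g_v\otimes g_a .$$
For $|v|<T$, define $Q_v:\mathbb R^{2m^2}\to\mathbb R^{1+m}$ through its transpose:
$$Q_v^\top(\alpha,z)=(\alpha u_v,\;g_v\otimes z).$$
Distinct words of equal length satisfy
$$Q_vQ_v^\top=I,\qquad |\langle u_v,u_{v'}\rangle|\le\iota,\qquad \|Q_vQ_{v'}^\top\|\le\iota. \tag{1}$$

**Links and a common mask.** For $a\in[b]$, let $r_a(p)$ be the distance from $p\in\mathbb R^{1+m}$ to the line spanned by $(1,g_a)$. The *link* $\Phi_a(p)=\phi(r_a(p))$ is convex and $C^\infty$, and it vanishes on the unit ball. The first lemma provides one function whose Hessian dominates that of every link, with constants independent of the number of links.

**Lemma III.1.** *There are a $C^\infty$ function $\Psi$ on $\mathbb R^{1+m}$ and a number $\omega\in[0,C]$ such that:*

*(a) $\Psi(p)=0$ for $\|p\|\le1/2$.*

*(b) $0\preceq\nabla^2\Phi_a\preceq\nabla^2\Psi\preceq C_1I$ everywhere, for every $a\in[b]$.*

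*(c) At $p_a=4k(1,\theta g_a)$,*
$$\nabla\Phi_a(p_a)=\tfrac1{\sqrt2}(1,-g_a),\qquad \nabla\Psi(p_a)=\nabla\Phi_a(p_a)+\omega(1,\theta g_a).$$

The second lemma sums these functions over one level of the tree while keeping the Hessians bounded.

**Lemma III.2.** *For $0\le t<T$ there are $C^\infty$ functions $\Lambda_t,\Gamma_t$ on $\mathbb R^{2m^2}$ such that:*

*(a) For $\|y\|\le R$,*
$$\Lambda_t(y)=\sum_{|v|=t}\Phi_{s(v)}(Q_vy),\qquad \Gamma_t(y)=\sum_{|v|=t}\Psi(Q_vy).$$

*(b) $0\preceq\nabla^2\Lambda_t\preceq\nabla^2\Gamma_t\preceq CI$ everywhere.*

*(c) $\Gamma_t$ does not depend on the table, and $\Lambda_t$ depends only on pointers at depth $t$. Near a given $y$, it depends on fewer than $1/\iota$ pointers, located at words determined by $y$.*

Both lemmas are proved in Appendix A.

**The local objectives.** Write $x=(x^0,\dots,x^T)$ with $x^t\in\mathbb R^{m^2}$, and let $y^t=\theta^{-t}(x^t,x^{t+1})$. Set
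$$J=(k-1)(4+2\omega),\quad K=\sqrt2J-1,\quad \nu=\frac{J+\omega}{4k},\quad \lambda=4+J+\omega .$$
Then $0<K,\lambda\le Ck$ and $0<\nu\le C$. For $e\in\{0,1\}$, define
$$\begin{aligned}
h(x)&=\frac{\|x\|^2}{2k}+\sum_{t<T}\theta^{2t}\Gamma_t(y^t)+\frac\nu2\|x^T\|^2-\lambda\langle u_\emptyset,x^0\rangle,\\
\ell_e(x)&=K\sum_{t<T,\ t\equiv e\ (\mathrm{mod}\ 2)}\theta^{2t}\Lambda_t(y^t).
\end{aligned}$$
Given disjoint nonempty sets of agents $\mathcal A_0,\mathcal A_1$, put
$$f_i=\begin{cases}h+\dfrac n{|\mathcal A_e|}\,\ell_e,& i\in\mathcal A_e,\\[2mm] h,&\text{otherwise.}\end{cases}\tag{2}$$
Thus $f=h+\ell_0+\ell_1$. The function $h$ does not depend on the table, and $\ell_e$ depends only on $S_e$.

### B. Features of the construction

- **Sharp links.** A link exerts a force of order $k$ once it is stretched by a fraction $1/k$ of the local amplitude. The minimizer therefore decays by only a factor $1-1/k$ per level.

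- **A cheap mask.** The mask has bounded slope, yet it covers the curvature of every possible weighted link up to a factor $O(k)$. This gives $\chi=O(k)$, whereas the usual quadratic chain with the same decay has $\chi$ of order $k^2$. The mask is the main new ingredient.

- **Too many branches to communicate.** The dimension depends on $b$ only through $\log b$, so the table can be far longer than all messages combined.

Splitting a chain between distant groups follows [14], [3]. The use of many nearly orthogonal directions with flat regions follows Feldman [16].

### C. The round complexity

The next lemma says that the hidden path can only be discovered one level at a time. It is a version of the pointer-chasing argument of Nisan and Wigderson [17]; see also [18]. Appendix B gives a proof.

**Lemma III.3.** *Let the table be uniformly random and let $1\le j\le T$. Let $\Pi_0$ be empty and $\Pi_t=(\Pi_{t-1},M_t^0,M_t^1)$, where $M_t^e$ is a bit string of fixed length determined by $(\Pi_{t-1},S_e)$. Suppose $\Pi_{j-1}$ has at most $M$ bits, where $M\ge1$ and $b\ge16j^2M$. Consider any guess of $s(v_{j-1})$ computed from $\Pi_{j-1}$ and the part of the table that does not contain this pointer. The guess is correct with probability at most $1/2$.*

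We now show that solving (2) reveals the path.

**Proposition III.4.** *There is an absolute constant $C_0\ge1$ such that:*

*(a) The instance (2) satisfies Assumption II.1 with $\mu=1/k$, $\chi=C_0k$ and $\kappa=C_0k^2$. If $|\mathcal A_0|,|\mathcal A_1|\ge n/4$, it also satisfies Assumption II.2 with these parameters.*

*(b) Its minimizer has blocks $(x^*)^t=4k\theta^tu_{v_t}$. Moreover, $\nabla f(0)$ does not depend on the table, and $\mathcal E(0)\le C_0k^2$.*

*(c) If $T=j+k$ and $4C_0\epsilon<\theta^{2j}$, then $v_j$ can be recovered from any $\epsilon$-accurate point without knowing the table.*

*Proof.* (a) The scaling $\theta^{2t}\Gamma_t(\theta^{-t}\cdot)$ preserves Hessian bounds, and each block occurs in at most two levels. Lemma III.2(b) shows that $\ell_0,\ell_1$ are convex and that
$$k^{-1}I\preceq\nabla^2h\preceq CI,\qquad \nabla^2\ell_0+\nabla^2\ell_1\preceq K\nabla^2h .$$
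Hence $\nabla^2h\preceq\nabla^2f\preceq(1+K)\nabla^2h\preceq(1+K)\nabla^2f_i$. If both groups have at least $n/4$ agents, then also $\nabla^2h\preceq\nabla^2f_i\preceq(1+4K)\nabla^2h$, and we take $P=\nabla^2h$.

(b) At the stated point, $y^t=Q_{v_t}^\top p_{s(v_t)}$ and $\|y^t\|<R$. By (1), every other word $v$ of length $t$ has $\|Q_vy^t\|\le\iota R<1/2$, so it contributes no gradient. By Lemma III.1(c), the gradient of $\theta^{2t}(\Gamma_t+K\Lambda_t)(y^t)$ with respect to $(x^t,x^{t+1})$ is
$$\theta^t\big((J+\omega)u_{v_t},\;(\omega\theta-J)u_{v_{t+1}}\big).$$
For $0<t<T$, block $t$ of $\nabla f$ is therefore
$$\theta^t\Big[4+(J+\omega)+\Big(\omega-\frac J\theta\Big)\Big]u_{v_t}
=\theta^t\Big[4+2\omega-\frac J{k-1}\Big]u_{v_t}=0 .$$
In block $T$, the term $J+\omega$ is replaced by the equal term $4k\nu$. In block $0$, the coefficient is $4+J+\omega-\lambda=0$. The stated point is thus the minimizer. Finally, $\nabla f(0)=(-\lambda u_\emptyset,0,\dots,0)$, so $\mathcal E(0)=4k\lambda\le C_0k^2$.

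(c) Each word of length $T$ defines a candidate minimizer by the formula in (b). If two words have different prefixes of length $j$, then by (1) the squared distance between their candidates is at least
$$16k^2\sum_{t=j}^{j+k-1}\theta^{2t}\ge16k^3\theta^{2j}\theta^{2(k-1)}\ge2k^3\theta^{2j},$$
where we used $\theta^{k-1}\ge\exp(-1)$. By strong convexity, an $\epsilon$-accurate point satisfies
$$\|\hat x-x^*\|^2\le2C_0k^3\epsilon<\tfrac12k^3\theta^{2j}.$$
Its distance to $x^*$ is less than half the separation above. Every candidate nearest to $\hat x$ therefore has prefix $v_j$. ∎

The matching upper bound uses the Bregman gradient step of [19], [20], which is a DANE-type step [5]. Assumption II.1 gives no lower bound on $\nabla^2f$ relative to a fixed $\nabla^2f_i$ that is independent of $n$. We avoid needing one by restarting with a random agent.

**Proposition III.5.** *Let Assumption II.1 hold and put $q=\lceil2\chi\rceil$. Draw $i\in[n]$ and $t\in[q]$ uniformly and independently. From a given $x_0$, iterate*
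$$x_{l+1}=\arg\min_x\ \big\{\langle\nabla f(x_l),x\rangle+\chi V_{f_i}(x,x_l)\big\}.\tag{3}$$
*Then $\mathbb E\,\mathcal E(x_t)\le\frac12\mathcal E(x_0)$.*

*Proof.* The step is well defined because $f_i$ is strongly convex. Its optimality condition gives
$$\langle\nabla f(x_l),x_{l+1}-x^*\rangle=\chi\big[V_{f_i}(x^*,x_l)-V_{f_i}(x^*,x_{l+1})-V_{f_i}(x_{l+1},x_l)\big].$$
The left side equals $f(x_{l+1})-f(x^*)+V_f(x^*,x_l)-V_f(x_{l+1},x_l)$. Since $V_f\le\chi V_{f_i}$,
$$f(x_{l+1})-f(x^*)+V_f(x^*,x_l)\le\chi\big[V_{f_i}(x^*,x_l)-V_{f_i}(x^*,x_{l+1})\big].$$
Summing over $l=0,\dots,q$ yields $\sum_{t=1}^q\mathcal E(x_t)\le\chi V_{f_i}(x^*,x_0)$. The mean of the right side over $i$ is $\chi V_f(x^*,x_0)\le\chi\mathcal E(x_0)$. Dividing by $q$ proves the claim. ∎

These ingredients give the main theorem.

**Theorem III.6.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Fix a connected graph with $n\ge2$ agents. Suppose $\min\{\chi,\sqrt\kappa\}\ge C$ and $0<\epsilon\le\epsilon_0$, and put*
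$$N=\min\{\chi,\sqrt\kappa\}\,\ln(1/\epsilon).$$

*(a) If $B\ge CdN\ln(nd\kappa\chi)$, then some protocol with at most $CDN$ rounds is $\epsilon$-accurate under Assumption II.1.*

*(b) If $d\ge CN^{11}\ln^2(nBN)$, then every protocol that is $\epsilon$-accurate under Assumption II.1 uses at least $cDN$ rounds. Under the same condition on $d$, every protocol that is $\epsilon$-accurate under Assumption II.2 uses at least $c\hat DN$ rounds.*

*In particular, for all sufficiently large $d$ and all $d^2\le B\le\exp(d^{1/3})$, the round complexity under Assumption II.1 is $\Theta(DN)$.*

*Proof.* (a) Summing the local gradients along a shortest-path tree and broadcasting a new point takes at most $2D$ rounds. It suffices to use $O(N)$ such steps.

If $\chi\le\sqrt\kappa$, repeat the procedure of Proposition III.5 independently $\lceil\log_2(6/\epsilon)\rceil$ times, starting at $0$. Otherwise use Nesterov's method, which satisfies [21, §2.2]
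$$f(x_t)-f(x^*)\le(1-\kappa^{-1/2})^t\Big(f(0)-f(x^*)+\frac\mu2\|x^*\|^2\Big)\le(1-\kappa^{-1/2})^t\mathcal E(0).$$
In both cases, $O(N)$ steps give an expected gap of at most $\epsilon\mathcal E(0)/6$. By Markov's inequality, the gap is at most $\epsilon\mathcal E(0)/2$ with probability at least $2/3$.

It remains to encode the messages. If $\nabla f(0)=0$, output $0$. Otherwise rescale so that $\mu=\|\nabla f(0)\|=1$, which gives $\|x^*\|\le1$ and $\mathcal E(0)\ge1/\kappa$. We have $\chi^{-1}I\preceq\nabla^2f_i\preceq n\kappa I$. Each step is therefore $(n\kappa\chi)^{O(1)}$-Lipschitz in the previous iterates and the delivered gradient, and it fixes $x^*$. Hence all iterates and global gradients have norm at most $(n\kappa\chi)^{O(N)}$.

Round transmitted coordinates to multiples of $(nd\kappa\chi)^{-CN}$. Since $\epsilon\ge\exp(-N)$, this changes the final gap by at most $\epsilon\mathcal E(0)/2$. Add the rounded local gradients modulo a multiple of the mesh that exceeds twice the bound on their sum. The sum is then recovered exactly, however large its terms are. Each coordinate needs $O(N\ln(nd\kappa\chi))$ bits.

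(b) For the first assertion, let $\mathcal A_0,\mathcal A_1$ be single agents at distance $\Delta=D$. For the second, take the sets that define $\hat D$ and put $\Delta=\hat D$. Choose
$$k=\Big\lfloor\frac{\min\{\chi,\sqrt\kappa\}}{C_0}\Big\rfloor,\quad j=\Big\lfloor\frac k8\ln\frac1\epsilon\Big\rfloor,\quad T=j+k,\quad M=jn^3B,\quad b=16j^2M .$$
For suitable $C$ and $\epsilon_0$, we have $k\ge3$, $j\ge2$ and
$$\theta^{2j}\ge\exp(-4j/k)\ge\sqrt\epsilon>4C_0\epsilon .$$
By Proposition III.4(a), every table gives an admissible instance. Its dimension is $(T+1)m^2=O(k^8T^3\ln^2b)$, which is at most $d$. Any remaining coordinates enter only through $\|x\|^2/(2k)$.

Put $l=\lceil\Delta/2\rceil$. Suppose an $\epsilon$-accurate protocol uses at most $(j-1)l$ rounds, and pad it to exactly this length. It sends at most $M$ bits. Draw the table uniformly, fix the shared random string, and divide the rounds into $j-1$ phases of length $l$. Let $\Pi_t$ contain all messages of the first $t$ phases.

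A message sent by agent $i$ in phase $t$ is determined by $\Pi_{t-1}$ and the objectives of the agents within distance $l-1$ of $i$. Since $2(l-1)<\Delta$, this neighborhood meets at most one of the two groups. The messages of each phase therefore split into strings $M_t^0,M_t^1$ as in Lemma III.3.

Take an agent from the group that does not hold depth $j-1$. By Lemma III.3, it guesses $s(v_{j-1})$ with probability at most $1/2$, for every value of the shared string. By Proposition III.4(c), its output reveals this pointer with probability at least $2/3$. This is a contradiction, so more than $(j-1)l\ge c\Delta N$ rounds are needed. ∎

The same instances give an oracle lower bound in exact arithmetic.

**Corollary III.7.** *Let $\chi\ge C$, $0<\epsilon\le\epsilon_0$ and $q\ge1$. There is a $C^\infty$ strongly convex function $h$, in dimension polynomial in $\chi$, $\ln(1/\epsilon)$ and $\ln(2q)$, with the following property. Consider a randomized method that knows $h$ and, in each round, receives the value and all derivatives of $f$ at $q$ points of its choice. Suppose it finds an $\epsilon$-accurate point with probability at least $2/3$ for every $C^\infty$ function $f$ with $\nabla^2h\preceq\nabla^2f\preceq\chi\nabla^2h$. Then it uses at least $c\chi\ln(1/\epsilon)$ rounds.*

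*Proof.* Take $k=\lfloor\chi/C_0\rfloor$, choose $j,T$ as above, and fix the randomness of the method. By Lemma III.2(c), the answers in one round are determined by at most $qT/\iota$ pointers, whose locations are determined by earlier answers. Listing these pointers gives a transcript as in Lemma III.3, with $M=jqT\iota^{-1}\lceil\log_2b\rceil$. Some $b$ polynomial in $j,q,T,k$ satisfies $b\ge16j^2M$. Lemma III.3 and Proposition III.4(c) then show that $j-1$ rounds do not suffice. ∎

**Remark III.1.** The hard objectives are $C^\infty$, but no uniform bound is imposed on their third derivatives, as in [1]. Theorem III.6 does not exclude better guarantees that depend on such a bound, or better guarantees in low dimension.

## IV. OPNET-GIANT and its analysis

### A. Key steps of OPNET-GIANT

The auxiliary symbols of §III are no longer in use. Let $W$ be a symmetric, doubly stochastic, positive semidefinite weight matrix compatible with the graph, and suppose
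$$\gamma=1-\big\|W-\tfrac1n\mathbf 1\mathbf 1^\top\big\|>0.$$
Positive semidefiniteness can be arranged by replacing $W$ with $(I+W)/2$. Bold symbols stack the agents' vectors, and an $n\times n$ matrix acts on them through its Kronecker product with $I_d$. Set
$$\tau=\frac2{\sqrt\gamma},\qquad \beta=\Big(1-\frac1\tau\Big)^2,\qquad \eta=\frac{10^{-6}}{\tau\sqrt\chi}.$$
We have not optimized the numerical constants.

A *tracker* $\mathcal T$ maps an input sequence $\mathbf u(t)$ to the output $\mathbf u(t)-\mathbf e(t)$, where
$$\begin{aligned}
\mathbf r(t+1)&=(1+\beta)\big[\mathbf r(t)+(I-W)(\mathbf u(t)-\mathbf r(t))\big]-\beta\,\mathbf r(t-1),\\
\mathbf e(t+1)&=\beta\,\mathbf e(t)+(1-\beta)\,\mathbf r(t+1).
\end{aligned}\tag{4}$$
Each initial state must sum to zero over the agents, and (4) preserves this property.

The optimistic Network-GIANT algorithm, OPNET-GIANT, passes both the iterates and the gradients through two trackers in series:
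$$\begin{aligned}
\hat{\mathbf x}&=\mathcal T\mathcal T\mathbf x,\qquad \mathbf y=\mathcal T\mathcal T\big(\nabla f_i(x_i)\big)_{i=1}^n,\\
p_i(t)&=x_i(t)-\hat x_i(t)+\big[\nabla^2f_i(x_i(t))\big]^{-1}y_i(t),\\
x_i(t+1)&=x_i(t)-\eta\,p_i(t)-\eta\tau\big(p_i(t)-p_i(t-1)\big).
\end{aligned}\tag{5}$$
All tracker outputs at time $t$ are available locally. An iteration therefore needs one exchange of the four vectors $u_i(t)-r_i(t)$, one for each tracker.

The recursion has the following *optimal fixed point*. Every $x_i$ equals $x^*$, the states of the first gradient tracker equal $(\nabla f_i(x^*))_{i=1}^n$, and all other states are zero.

### B. Features of OPNET-GIANT

- **Balanced directions.** The consensus error and the Newton direction have equal weight. With exact averaging and in Hessian-scaled coordinates, their linearized sum is the identity plus a skew-symmetric matrix of norm $O(\sqrt\chi)$.

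- **An optimistic step.** The last term in (5) is the generalized optimistic correction [24]. It damps the rotation caused by the skew-symmetric part.

- **Momentum in the trackers.** Recursion (4) uses heavy-ball consensus [22], and the cascade follows higher-order dynamic averaging [23]. The cascade makes the tracking error quadratic in the frequency, so the optimistic damping can absorb it.

### C. Convergence of OPNET-GIANT

On an eigenspace of $W$ with eigenvalue $\lambda\in[0,1-\gamma]$, the tracker has transfer function
$$F_\lambda(z)=1-\frac{(1+\beta)(1-\lambda)z}{z^2-(1+\beta)\lambda z+\beta}\cdot\frac{(1-\beta)z}{z-\beta}.$$

**Lemma IV.1.** *The roots of both denominators lie in $|z|\le1-1/\tau$. Moreover:*

*(a) $|F_\lambda(z)|\le145$ for $|z|\ge1-1/(2\tau)$.*

*(b) $|F_\lambda(z)|\le290\,\tau|z-1|$ for $|z-1|\le1/(2\tau)$.*

The proof is in Appendix C.

**Theorem IV.2.** *Let the $f_i$ be $C^2$ and strongly convex, and let $W$ be as above. Suppose $P\preceq\nabla^2f_i(x^*)\preceq\chi P$ for all $i$ and some $P\succ0$. If the full state of (5) starts sufficiently near the optimal fixed point, then*
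$$\max_i\|x_i(t)-x^*\|=O\big((1-\eta/4)^t\big),\qquad \frac\eta4=\frac1{8\cdot10^6}\sqrt{\frac\gamma\chi}.$$
*For quadratic objectives, this holds from every admissible initial state.*

*Proof.* Write $H_i=\nabla^2f_i(x^*)$. The Hessians are continuous and $\mathbf y=0$ at the fixed point. The state map is therefore differentiable there, and its linearization is obtained by replacing each gradient with $H_ix_i$ and each Hessian with $H_i$.

Ostrowski's theorem [25, §10.1] states that if a map is differentiable at a fixed point and its derivative has spectral radius less than $\rho<1$, then nearby orbits converge as $O(\rho^t)$. For quadratics the map is affine, so this holds for all orbits. It thus suffices to exclude eigenvalues with $|z|\ge1-\eta/4$.

Suppose $z$ is such an eigenvalue. By Lemma IV.1, all components of an eigenvector are determined by its $\mathbf x$ component, so $\mathbf x\ne0$. Let $E$ act as the identity on $\mathbf 1$ and as $F_\lambda(z)^2$ on the other eigenspaces of $W$. Put $U=\operatorname{diag}(H_i^{1/2})$, $\xi=U\mathbf x$ and $w=z-1$. Then $\hat{\mathbf x}=E\mathbf x$ and $\mathbf y=EU^2\mathbf x$, and (5) gives
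$$\big[(\psi+\eta)I+\eta S\big]\xi=0,\qquad \psi=\frac{zw}{z+\tau w},\qquad S=U^{-1}EU-UEU^{-1}.\tag{6}$$
The denominator of $\psi$ vanishes only at $z=\tau/(1+\tau)$, which lies outside the region considered.

Every $n\times n$ matrix $A$ commutes with $I_n\otimes P^{1/2}$. Since $\|H_i^{1/2}P^{-1/2}\|\le\sqrt\chi$ and $\|P^{1/2}H_i^{-1/2}\|\le1$, it follows that
$$\|UAU^{-1}\|,\ \|U^{-1}AU\|\le\sqrt\chi\,\|A\|.\tag{7}$$

*Case 1: $|w|\ge1/(6\tau)$.* Here $|1/\psi|=|1/w+\tau/z|\le8\tau$. By (7) and Lemma IV.1(a),
$$\eta\|I+S\|\le\eta\big(1+2\cdot145^2\sqrt\chi\big)<\frac1{8\tau}\le|\psi| .$$
This contradicts (6).

*Case 2: $|w|<1/(6\tau)$.* We show that the matrix in (6) has a positive definite Hermitian part. First,
$$S+S^*=U^{-1}(E-E^*)U-U(E-E^*)U^{-1},$$
and $E-E^*$ vanishes on $\mathbf 1$. By (7) and Lemma IV.1(b),
$$\frac\eta2\|S+S^*\|\le2\eta\sqrt\chi\,(290\tau|w|)^2\le\frac\tau5|w|^2.\tag{8}$$
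Next,
$$\psi=w-\frac{\tau w^2}{1+(1+\tau)w},$$
and $|(1+\tau)w|\le1/4$ because $\tau\ge2$. With $a=\operatorname{Re}w$, this yields
$$\operatorname{Re}\psi\ge a-\tau\operatorname{Re}(w^2)-\frac\tau3|w|^2=a(1-2\tau a)+\frac{2\tau}3|w|^2 .$$
The bound $|z|^2\ge1-\eta/2$ gives $a\ge-\eta/4-|w|^2/2$. Also $2/3\le1-2\tau a\le4/3$. Therefore
$$\operatorname{Re}\psi+\eta\ge\frac{2\eta}3+\frac{2(\tau-1)}3|w|^2\ge\frac{2\eta}3+\frac\tau3|w|^2 .$$
This strictly exceeds the bound (8), which again contradicts (6). ∎

**Remark IV.1.** The algorithm does not use $P$. Its local rate has the order of the optimal first-order rate of [3], [4] after the best common linear change of variables. If $H_i\succeq\mu I$ and $\|H_i-H\|\le\delta$, one may take $\chi=1+2\delta/\mu$ and $P=(H+\delta I)/\chi$, because
$$H_i\succeq\chi^{-1}(H-\delta I)+(1-\chi^{-1})\mu I=P.$$
Locally, this gives the similarity-dependent rate of [12], [13] without their logarithmic factors or inner loops. Their guarantees, however, are global.

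**Remark IV.2.** Consider a ring with uniform lazy weights, so that $\gamma=\Theta(n^{-2})$, under Assumption II.2 with $\kappa\ge\chi^2$. Near the minimizer, each digit of accuracy asymptotically costs $O(n\sqrt\chi)$ rounds. In the regime of Theorem III.6, the global worst-case cost is $\Theta(n\chi)$ rounds per digit. The two statements are consistent because the neighborhood in Theorem IV.2 depends on the instance.

## V. Conclusion

Under relative Hessian similarity and in high dimension, the global worst-case round complexity is attained, up to a constant factor, by using either local curvature or momentum. Combining them gives no further gain in order, even when Hessians can be exchanged. Near the minimizer, with symmetric weights and uniformly similar Hessians, the two gains do combine in a single-loop method with vector messages.

Two questions remain. One is the smallest dimension in which the global barrier appears. The other is the exact network factor under Assumption II.2 on graphs with $\hat D\ll D$.

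## Appendix A. Proofs of Lemmas III.1 and III.2

*Proof of Lemma III.1.* Write $\rho=\|p\|$ and $\zeta_a(p)=\zeta(r_a(p)/\rho)$. The angle between the lines of two distinct links is at least $\arccos(3/4)$, which exceeds $2\arcsin(1/3)=\arccos(7/9)$. The closed cones $\{r_a\le\rho/3\}$ therefore meet only at the origin. Put
$$\Phi_0=\sum_{a\in[b]}\zeta_a\Phi_a .$$
This function vanishes on the unit ball, and near every $p\ne0$ it coincides with a single summand. In particular, it is $C^\infty$.

For $\rho\ge1$, define
$$\Omega(p)=\frac1\rho\Big(I-\frac{pp^\top}{\rho^2}\Big)+\frac1{\rho^2}I .$$
We claim that, whenever $\rho\ge1$ and $r_a\ge\rho/4$,
$$\pm\nabla^2\Phi_a\preceq C_2\Omega,\qquad \pm\nabla^2(\zeta_a\Phi_a)\preceq C_2\Omega.\tag{9}$$
Both functions are fixed $C^\infty$ functions of $(r_a,\rho)$. In this region, $r_a$ and $\rho$ have unit gradients and Hessians of norm at most $4/\rho$. For $1\le\rho\le8$, the chain rule thus bounds both Hessians by an absolute constant, and (9) follows from $\Omega\succeq I/64$.

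For $\rho>8$ we have $r_a>2$, so locally
$$\Phi_a=r_a-\tfrac32,\qquad \zeta_a\Phi_a=\zeta_ar_a-\tfrac32\zeta_a .$$
The functions $r_a$ and $\zeta_ar_a$ are positively homogeneous of degree one. Their Hessians annihilate $p$ and have norm $O(1/\rho)$. The function $\zeta_a$ is homogeneous of degree zero, and its Hessian has norm $O(1/\rho^2)$. This proves (9).

Fix a convex $C^\infty$ function $\sigma$ that vanishes on $[0,1/2]$ and satisfies $\sigma'(\rho)=2-1/\rho$ for $\rho\ge1$. The Hessian of $\sigma(\|p\|)$ has radial eigenvalue $\sigma''$ and tangential eigenvalue $\sigma'/\rho$. It is bounded and positive semidefinite, and it dominates $\Omega/2$ for $\rho\ge1$. Define
$$\Psi(p)=\Phi_0(p)+4C_2\,\sigma(\|p\|).$$
Part (a) is immediate.

For (b), fix $a$ and $p$. If $\rho\le1$ or $r_a<\rho/4$, then $\nabla^2\Phi_0(p)=\nabla^2\Phi_a(p)$, so $\nabla^2\Psi\succeq\nabla^2\Phi_a$. Otherwise, (9) gives $\nabla^2\Phi_a\preceq C_2\Omega$. The single summand of $\Phi_0$ near $p$ either coincides there with a convex link or satisfies (9). Hence $\nabla^2\Phi_0\succeq-C_2\Omega$, and
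$$\nabla^2\Psi\succeq-C_2\Omega+2C_2\Omega\succeq\nabla^2\Phi_a .$$
The upper bound in (b) follows from (9) and $\|\nabla^2\Phi_a\|\le\max\{1,\sup\phi''\}$.

For (c), the component of $p_a$ orthogonal to $(1,g_a)$ is $2(1,-g_a)$. Thus $r_a(p_a)=2\sqrt2$, which exceeds $2$ and is less than $\|p_a\|/4$ because $k\ge3$. Near $p_a$ we therefore have $\Phi_0=\Phi_a=r_a-3/2$. Differentiating gives (c), with
$$\omega=\frac{4C_2\,\sigma'\big(4k\sqrt{1+\theta^2}\big)}{\sqrt{1+\theta^2}}\in[0,8C_2].\qquad∎$$

*Proof of Lemma III.2.* Let $\Lambda$ and $\Gamma$ denote the two sums in (a), defined on the whole space. For any set of at most $1/\iota$ words of length $t$, (1) shows that the block Gram matrix $(Q_vQ_{v'}^\top)$ has norm at most $2$. Hence $\sum_vQ_v^\top Q_v\preceq2I$ over that set.

Call $v$ *active* at $y$ if $\|Q_vy\|>1/2$. If $\|y\|\le4R$ and $1/\iota$ words were active, summing over them would give
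$$32R^2=\frac1{4\iota}<\sum_v\|Q_vy\|^2\le2\|y\|^2\le32R^2 .$$
So fewer than $1/\iota$ words are active. Inactive words contribute no Hessian, and Lemma III.1(b) gives
$$0\preceq\nabla^2\Lambda\preceq\nabla^2\Gamma\preceq2C_1I\qquad\text{for }\|y\|\le4R .$$
Both sums vanish near the origin. On this ball their gradients are therefore $O(R)$ and their values are $O(R^2)$.

Let $\vartheta(y)=\zeta(\|y\|/(12R))$. It equals $1$ for $\|y\|\le3R$ and vanishes for $\|y\|\ge4R$. Its gradient is $O(1/R)$ and its Hessian is $O(1/R^2)$. By the product rule, the Hessians of $\vartheta\Lambda$ and $\vartheta\Gamma$ have norm at most an absolute constant $C_3$ everywhere.

The function $G(y)=\frac12R^2\phi(\|y\|^2/R^2)$ is convex and vanishes for $\|y\|\le R$. Its Hessian is bounded by an absolute constant and equals $I$ for $\|y\|\ge3R$. Set
$$\Lambda_t=\vartheta\Lambda+C_3G,\qquad \Gamma_t=\vartheta\Gamma+3C_3G .$$
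Part (a) holds by construction. For $\|y\|<3R$, part (b) follows from the bounds above. For $\|y\|\ge3R$,
$$0\preceq\nabla^2\Lambda_t\preceq2C_3I\preceq\nabla^2\Gamma_t\preceq4C_3I .$$
For (c), the table enters only through $\vartheta\Lambda$. This term vanishes near any $y$ with $\|y\|>4R$. Near any other $y$, only active words contribute, because each link vanishes on the unit ball. ∎

## Appendix B. Proof of Lemma III.3

Put $Z_t=(\Pi_t,v_t)$. Fixing $Z_t$ imposes separate conditions on $S_0$ and $S_1$, so these are conditionally independent given $Z_t$. Let $\delta_t$ be the expected total variation distance between the conditional law of $s(v_t)$ given $Z_t$ and the uniform law. Then $\delta_0=0$.

Let $1\le t\le j-1$, and suppose $t$ is even; the odd case is symmetric. The pointers at depth $t$ belong to $S_0$, while $a^*=s(v_{t-1})$ belongs to $S_1$. Put $Z'=(Z_{t-1},M_t^0)$. Conditional independence has two consequences:

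- The law of $a^*$ given $Z'$ equals its law given $Z_{t-1}$.
- The law of $S_0$ given $Z_t=(Z',M_t^1,a^*)$ equals its law given $Z'$.

Let $\tau_a\in[0,1]$ be the total variation distance between the law of $s(v_{t-1}a)$ given $Z'$ and the uniform law. The two facts imply
$$\delta_t=\mathbb E\,\tau_{a^*}\le\delta_{t-1}+\frac1b\sum_{a\in[b]}\mathbb E\,\tau_a .$$

Given $v_{t-1}$ alone, the $b$ pointers $s(v_{t-1}a)$ are independent and uniform. The variable $Z'$ adds at most $M$ bits. Write $\mathsf H$ for entropy in nats. Pinsker's inequality and subadditivity give
$$2\sum_a\mathbb E\,\tau_a^2\le\sum_a\big[\ln b-\mathsf H(s(v_{t-1}a)\mid Z')\big]\le b\ln b-\mathsf H\big((s(v_{t-1}a))_a\mid Z'\big)\le M\ln2 .$$
By the Cauchy–Schwarz inequality, $\delta_t\le\delta_{t-1}+\sqrt{M/b}$. Hence $\delta_{j-1}\le j\sqrt{M/b}\le1/4$.

Given $Z_{j-1}$, the guess is independent of $s(v_{j-1})$. It is therefore correct with probability at most $1/b+\delta_{j-1}\le1/2$. ∎

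## Appendix C. Proof of Lemma IV.1

Put $s=1/\tau$. Since $s^2=\gamma/4$,
$$0\le\lambda\le1-\gamma\le1-\frac{s^2}{1+\beta}=\frac{2\sqrt\beta}{1+\beta}.$$
The quadratic denominator thus has roots $z_\pm=(1-s)\exp(\pm\mathrm i\varphi)$ with $0\le\varphi\le\pi/2$. The remaining root is $\beta=(1-s)^2$. This proves the first assertion.

Let $\alpha=|1-z_+|$. Evaluating the quadratic at $z=1$ gives $\alpha^2=(1+\beta)(1-\lambda)$, so
$$1-F_\lambda(z)=\frac{\alpha^2(1-\beta)z^2}{(z-z_+)(z-z_-)(z-\beta)} .$$
Since $1-\beta\le2s$, we have $|z_\pm-\beta|\ge\alpha-2s$. Also,
$$\alpha\le s+2(1-s)\sin(\varphi/2)\le s+|z_+-z_-| .$$
The three roots are therefore at mutual distance at least $\alpha-2s$.

A point of the circle $|z|=1-s/2$ is at distance at least $s/2$ from every root. Its distance from at least two of the roots is at least $\max\{s/2,\ \alpha/2-s\}\ge\alpha/6$. On this circle,
$$|1-F_\lambda(z)|\le\frac{2s\alpha^2}{(s/2)(\alpha/6)^2}=144 .$$
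The function $1-F_\lambda$ is analytic outside the circle and vanishes at infinity, so the maximum principle gives (a). Finally, $F_\lambda(1)=0$, and the Schwarz lemma on the disc $|z-1|\le s/2$ gives (b). ∎
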